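# A SHORT PROOF OF THE STATIONARY POINT THEOREM FOR THE CUBIC FASTICA ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Douglas determined all stationary points of the single-unit FastICA algorithm with cubic nonlinearity and showed that the stable ones are exactly those that extract one source of nonzero kurtosis. The result concerns noiseless linear mixtures of independent sources in the limit of infinite block size, with coefficient signs ignored. This paper gives a short proof of the full result, allowing kurtoses that are unequal, of either sign, or zero. The coefficient ratios of Hyvärinen and Oja are used as coordinates, in which the algorithm splits into uncoupled scalar recursions. The list of stationary points can then be read off, and one inequality settles the stability of all of them. No linearization, solution of the recursion, or genericity argument is required.

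## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] is a standard method for independent component analysis and blind source separation. Suppose that the measurements are $\mathbf x=\mathbf{As}$, where $\mathbf A$ is an invertible $(m\times m)$ matrix and the sources $s_1,\dots,s_m$ are independent, with zero means, unit variances and finite kurtoses

$$\kappa_i=E\{s_i^4\}-3. \tag{1}$$

For the cubic nonlinearity and an infinite block size, the single-unit algorithm has two stages.

1. The measurements are whitened, giving $\mathbf v=\mathbf{Px}$ with $E\{\mathbf{vv}^T\}=\mathbf I$.

2. A unit vector $\mathbf w_k$ with output $y_k=\mathbf w_k^T\mathbf v$ is updated by

$$\tilde{\mathbf w}_{k+1}=E\{y_k^3\mathbf v\}-3\mathbf w_k,\qquad \mathbf w_{k+1}=\frac{\tilde{\mathbf w}_{k+1}}{\|\tilde{\mathbf w}_{k+1}\|}. \tag{2}$$

Douglas [2, Theorems 2.1 and 2.2] listed the stationary points of this procedure, ignoring coefficient signs, and proved that only the separating ones are stable. His proof solves for the normalizing constant and then makes two perturbation expansions on the unit sphere. Wei [3] rederived the stability result from the Jacobian of the update, a tool also used for the tensor power method in [4]. Belkin, Rademacher and Voss [5] treat a much wider class of iterations by a longer dynamical analysis.

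The shortest earlier route known to us solves the recursion. Hyvärinen and Oja [1] observed that the normalization cancels from ratios of coefficients. They computed these ratios at every iteration and obtained convergence when one weighted coefficient is initially the largest. The same mechanism underlies the super-exponential method of Shalvi and Weinstein [6]. For the analogous third-order iteration, Anandkumar et al. [7, Theorem 4.1] complete this route to a classification of the attracting points. They find the iterates in closed form, bound the error after normalization, and exclude other attractors because ties have measure zero. Listing the stationary points is then a separate task, carried out for tensors of any order by Robeva [8].

In this paper, we show that the recursion need not be solved or linearized. The ratios of [1] form a coordinate system on an invariant neighborhood of each stationary point, whether separating or not. Both of Douglas's theorems thereby become statements about the scalar map $r\mapsto ar^3$. The ratio identity is due to [1], and viewing the iteration as a map of directions is also familiar [5, 8]. Our contribution is the shorter deduction of the complete theorem from that identity. No result from the references is assumed.

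## 2. AVERAGED BEHAVIOR OF THE FASTICA ALGORITHM

For completeness, we first derive the recursion that the theorem concerns. Whitening makes $\boldsymbol\Gamma=\mathbf{PA}$ orthogonal. Hence the combined coefficient vector $\mathbf c_k=\boldsymbol\Gamma^T\mathbf w_k$ has unit length, and $y_k=\mathbf c_k^T\mathbf s$.

**Theorem 1** [1, 2]: *For the sources of Section 1 and any $\mathbf c\in\mathbb R^m$, the output $y=\mathbf c^T\mathbf s$ satisfies*

$$E\{y^3s_i\}=\kappa_ic_i^3+3\|\mathbf c\|^2c_i. \tag{3}$$

**Corollary 1.1** [1]: *The update (2) is equivalent to*

$$c_{i(k+1)}=\frac{\kappa_ic_{ik}^3}{\sqrt{\sum_{l=1}^m\kappa_l^2c_{lk}^6}},\qquad 1\le i\le m. \tag{4}$$

*Proof:* Write $y=c_is_i+z$, where $z$ is independent of $s_i$ and has mean zero and variance $\|\mathbf c\|^2-c_i^2$. Expanding the cube gives

$$E\{y^3s_i\}=c_i^3(\kappa_i+3)+3c_i(\|\mathbf c\|^2-c_i^2),$$

which is (3). Multiplying (2) by $\boldsymbol\Gamma^T$ and using $\|\mathbf c_k\|=1$ gives (4). ∎

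## 3. STATIONARY POINTS OF THE FASTICA ALGORITHM

As in [2], we ignore signs. From now on, $\mathbf c$ is the vector of coefficient magnitudes, so it has unit length and nonnegative entries. One iteration sends it to $\mathbf c^+$, where

$$c_j^+=\frac{|\kappa_j|c_j^3}{\sqrt{\sum_{l=1}^m\kappa_l^2c_l^6}}. \tag{5}$$

Let $\mathcal I=\{i:\kappa_i\ne0\}$. The update is defined precisely when $c_i>0$ for some $i\in\mathcal I$.

We call a stationary point *stable* if it has both of the following properties:

(a) Trajectories stay in any prescribed neighborhood of it when they start close enough to it.

(b) All trajectories that start close enough to it converge to it.

**Theorem 2.1:** *The stationary points of (5) are the vectors*

$$c_j=\sqrt{\frac{|\kappa_j|^{-1}}{\sum_{l\in\mathcal J}|\kappa_l|^{-1}}}\quad(j\in\mathcal J),\qquad c_j=0\quad(j\notin\mathcal J), \tag{6}$$

*one for each nonempty subset $\mathcal J$ of $\mathcal I$.*

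**Theorem 2.2:** *The stable stationary points of (5) are exactly the separating solutions, that is, the coordinate vectors $\mathbf e_i$ with $i\in\mathcal I$. At every other stationary point, both (a) and (b) fail.*

*Proof:* Fix $i\in\mathcal I$ and consider the set of vectors with $c_i>0$. These sets are relatively open, each is mapped into itself by (5), and together they cover the domain of (5). It therefore suffices to work in one of them.

On this set, use the coordinates $r_j=c_j/c_i\in[0,\infty)$ for $j\ne i$. The change of coordinates is continuous in both directions, since $\mathbf c$ is recovered by inserting a 1 in position $i$ and normalizing. With $a_j=|\kappa_j/\kappa_i|$, the update becomes

$$r_j^+=(a_jr_j^2)\,r_j,\qquad j\ne i. \tag{7}$$

Thus $\mathbf c$ is stationary if and only if each $j\neq i$ has $r_j=0$ or $a_jr_j^2=1$. Equivalently, $|\kappa_j|c_j^2$ has the same positive value for all $j$ with $c_j\ne0$. Since $\|\mathbf c\|=1$, this is (6), which proves Theorem 2.1.

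If the factor $a_jr_j^2$ in (7) starts at a value $q<1$, then $r_j$ cannot grow, so the factor stays at most $q$. Hence

$$r_j^+\le q\,r_j\quad\text{at every iteration, and so } r_j\to0. \tag{8}$$

The point $\mathbf e_i$ is the origin of the coordinates. Near it, (8) applies to every $j$, so all coordinates decrease monotonically to zero. This gives (a) and (b).

Any other stationary point has $a_jr_j^2=1$ for some $j$. Reduce this $r_j$ by an arbitrarily small amount. Then (8) applies, and $c_j\le r_j$ tends to zero, although its stationary value is positive. Both (a) and (b) fail, which proves Theorem 2.2. ∎

*Discussion:* Three features of the proof account for its length.

1. The stationary points and their stability come from the same equation. Each scalar recursion has an attracting fixed point at zero and, if $a_j>0$, a repelling one at $a_j^{-1/2}$. A stationary point of the algorithm is a choice of one fixed point for each $j$.

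2. Zero kurtoses need no separate treatment, as they are the case $a_j=0$. The unit-norm constraint places no restriction on the $r_j$, so one coordinate can be perturbed by itself.

3. Stability and instability both follow from (8), because the interval attracted to zero extends all the way to the other fixed point.

Table 1 shows which steps of the earlier arguments are replaced.

**Table 1: Steps used in three proofs.**

| Claim | Perturbation [2] | Solving the recursion [1, 7] | This paper |
|---|---|---|---|
| List of stationary points | Solve for the normalizing constant, Eqns. (37)–(40) of [2] | Separate calculation | Read from (7) |
| Separating points are stable | Local expansion, Eqns. (52)–(55) of [2] | Closed form by induction, then an error bound for the normalized iterate | (8) |
| Other points are not | Constrained expansion, Eqns. (41)–(51) of [2] | Convergence for almost every start, as ties have measure zero | (8) again |

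## 4. CONVERGENCE OF THE FASTICA ALGORITHM

The earlier proofs also yield quantitative information. Although Section 3 does not need it, this information is easily recovered from (7).

Consider first the local rates found in [2, 3]. In the ratio coordinates, the Jacobian of the update is diagonal, with entries $3a_jr_j^2$. At the stationary point (6), it therefore has the eigenvalue 3 with multiplicity $|\mathcal J|-1$ and the eigenvalue 0 with multiplicity $m-|\mathcal J|$. The former is the threefold growth of perturbations in Eqn. (51) of [2]. Near a separating solution, (7) is itself an exact form of the cubic decay in Eqn. (55) of [2].

Consider next the global behavior found in [1, 6, 7]. Given any $\mathbf c_0$ at which (5) is defined, let $\mathcal J$ be the set of indices that maximize $|\kappa_j|c_{j0}^2$, and choose $i\in\mathcal J$. Then $q_j=a_jr_{j0}^2\le1$, with equality exactly for $j\in\mathcal J$. Induction on (7) gives

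$$r_{jk}=q_j^{(3^k-1)/2}\,r_{j0},\qquad k\ge1. \tag{9}$$

The ratios indexed by $\mathcal J$ remain constant, and all others tend to zero. The trajectory of magnitudes thus converges to the stationary point (6) belonging to $\mathcal J$. In particular, a single source is extracted if and only if the initial maximizer is unique.

## 5. CONCLUSIONS

For the averaged single-unit FastICA algorithm with cubic nonlinearity and signs ignored, the classification of stationary points and their stability reduces to the identity (7) and the inequality (8). The argument covers every dimension and every choice of kurtoses for which the update is defined, and it involves no approximation. The reduction of interference by 4.77 dB per iteration, observed numerically in [2], is a separate matter and is not treated here.
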